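\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\sect}[1]{\vspace{5mm}\par{\bf #1}\hspace{3mm}}
\newcommand{\stmt}[1]{\vspace{3mm}\par{\sc #1}.\ }
\newcommand{\pf}{\vspace{2mm}\par{\sc Proof}.\ }
\newcommand{\eop}{\hspace{0.1in}\rule{1.5mm}{3.0mm}\vspace{3mm}}
\begin{document}

\begin{center}
{\bf\Large Minimax Convergence Rates of Finite Difference Stochastic Approximation with Adaptively Chosen Common Random Numbers}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\begin{quote}
When a simulated output jumps as its parameter moves, the Kiefer-Wolfowitz algorithm with common random numbers converges at the rate $n^{-2/5}$. We find the best possible rate when the optimizer may choose the random numbers. The simulator is a black box that applies a Lipschitz function to $m$ inputs, each generated by inversion and having a bounded moment of some order $p>1$. For objectives with a bounded third derivative, the minimax error after $n$ runs has exact order $n^{-2/3}$ for $m=1,2$, order $n^{-5/9}$ for $m=3$, and order $n^{-1/2}$ for all $m\ge4$. The exact order is also obtained for every other integer degree of smoothness from two on. Without a tail condition $n^{-2/5}$ cannot be improved, and with random numbers fixed in advance the possible gain in the exponent vanishes as $m$ grows.
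\end{quote}

\sect{1. Introduction.}
Let a simulation program take a real parameter $\theta$ and a vector $u\in(0,1)^m$ of random numbers, called the {\em seed}, and return
\begin{equation}
Y(\theta,u)=L(X_1(\theta,u_1),\ldots,X_m(\theta,u_m)).\label{model}
\end{equation}
Here $X_i(\theta,\cdot)$ is the inverse of a distribution function, which may have atoms and flat pieces. The problem is to locate the minimizer $\theta^*$ of $J(\theta)=\int Y(\theta,u)\,du$ on an interval $\Theta$. Neither $L$ nor the $X_i$ are known to the optimizer. A {\em run} reveals the single number $Y(\theta,u)$. Rates of convergence refer to the root mean square error (RMSE) of the estimate of $\theta^*$.

The algorithm of Kiefer and Wolfowitz (1952) (KW), with projection $\Pi$ onto $\Theta$, is
\begin{equation}
\theta_{n+1}=\Pi(\theta_n-a_nh_n),\label{kw}
\end{equation}
where $h_n$ is a finite difference of simulated outputs. With symmetric differences and independent runs its rate is $n^{-1/3}$. Under common random numbers (CRN), the two runs of a difference share a seed, which is drawn uniformly and afresh at each iteration. Dai (2015, Theorems 4 and 10) proved that the rate for (\ref{model}) then becomes $n^{-2/5}$. For one-sided differences he obtained $n^{-1/3}$. His analysis gives $n^{-1/2}$ only when the variance of $h_n$ stays bounded, which fails if the jumps of the $X_i$ move with $\theta$. Related results are due to L'Ecuyer and Perron (1994), L'Ecuyer and Yin (1998), and Kleinman et al.\ (1999).

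Cao et al.\ (2026) recently settled the case in which paired outputs are sampled from a fixed coupling and their difference has variance $O(|\theta-\theta'|^{2\kappa})$. For strongly convex objectives with Lipschitz second derivative, the minimax objective gap of classical (non-quantum) methods is of order $n^{-2/(3-\kappa)}$. Moving jumps correspond to $\kappa=1/2$, so the rate $n^{-2/5}$ is optimal for that kind of access.

Two ways around this barrier are known. The first uses the inside of the model, through conditioning, weak derivatives, or a change of measure adapted to the discontinuity [Gong and Ho (1987); Pflug (1996); Tong and Liu (2016)]. It can give $n^{-1/2}$, but it does not apply to a black box. The second spreads the seeds evenly [see Laruelle and Pag\`es (2012) for stochastic approximation]. The closest result of this kind concerns kernel density estimation, which has the same balance of bias and variance. Ben Abdellah et al.\ (2021) obtain the RMSE $n^{-2/3}$ with one input, and $n^{-(m+1)/(3m)}$ by stratifying a monotone simulator with $m$ inputs. This improves on $n^{-2/5}$ only for $m\le4$. Adaptive importance sampling has also been used in stochastic approximation, to reduce the asymptotic variance [He et al.\ (2024); Aolaritei et al.\ (2025)].

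We let the common seed depend on the outputs already observed. This requires only that the user supply the random numbers to the program. If $J$ has a bounded derivative of order $\beta+1$, where $\beta\ge1$ is an integer, we prove that the minimax RMSE after $n$ runs has exact order $n^{-\sigma}$, with
\begin{equation}
\sigma=\max\Big\{\frac12,\ \frac{\beta\rho}{\beta+1}\Big\},\qquad \rho=\frac12+\frac1{\max\{m,2\}}.\label{sigma}
\end{equation}
Symmetric differences correspond to $\beta=2$. In the setting of Dai's Theorem 4 the rate thus rises from $n^{-2/5}$ to $n^{-2/3}$. In the setting of his Theorem 10 it is at least $n^{-1/2}$ for every $m$, with gains $a/n$ and two runs per iteration. We add a moment bound to his assumptions and prove that some such bound is necessary.

Section 2 sets out the assumptions. Sections 3 and 4 attain the two terms of (\ref{sigma}). Section 5 contains the lower bounds, which also show that the seeds must be adaptive when $m$ is large. Section 6 treats composition, rejection and a queueing example, and Section 7 collects the rates.

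\sect{2. The model and its finite differences.}
Let $\Theta$ be a compact interval. The simulator is defined for $\theta\in\Theta^+=\Theta+[-1,1]$; any other fixed margin reduces to this one by scaling. Each $X_i$ is measurable and is nondecreasing in its second argument. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. Fix $0<K_1\le K_2$, $\Lambda>0$, $p>1$ and $R\in[1,\infty]$, and assume the following for all $i$ and all $\theta,\theta'\in\Theta^+$.
\begin{itemize}
\item[(J1).] There is $\theta^*\in\Theta$ such that $(\theta-\theta^*)J'(\theta)\ge K_1(\theta-\theta^*)^2$ and $|J'(\theta)|\le K_2|\theta-\theta^*|$ whenever $\theta\in\Theta$.
\item[(J2).] $J$ is $\beta+1$ times continuously differentiable and $|J^{(\beta+1)}(\theta)|\le\Lambda$.
\item[(S1).] $|L(0)|\le\Lambda$ and $|L(x)-L(y)|\le\Lambda\sum_i(|x_i-y_i|\wedge R)$ on $\mathbb R^m$.
\item[(S2).] $\int_0^1(|X_i(\theta,u)-X_i(\theta',u)|\wedge R)\,du\le\Lambda|\theta-\theta'|$.
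\item[(S3).] $\int_0^1|X_i(\theta,u)|^p\,du\le\Lambda$.
\end{itemize}
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $m$, $\beta$, $\Theta$, the constants above, and the tuning constants of the algorithm.

For $\beta=2$, (J1) and (J2) correspond to Assumptions (A2) and (A4) of Dai (2015). His conditions (C1)--(C4), and their multivariate versions, imply (S1) and (S2) with $R=1$. Indeed, (C1) makes $L$ bounded and Lipschitz. He splits each distribution into atoms, flat pieces and smooth pieces, and by (C4) the levels $u$ that separate the pieces move at summable speeds. The values of $u$ met by these levels between $\theta$ and $\theta'$ therefore have measure $O(|\theta-\theta'|)$. Any other $u$ stays in one piece. The integral of $(\partial X_i/\partial\theta)^2$ over those $u$ is bounded by (C2) and (C3), as they are used in the proof of his Lemma 3. The Cauchy-Schwarz inequality then gives (S2).

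We first remove the effect of unbounded inputs by a substitution that is standard in numerical integration [e.g.\ Sloan and Joe (1994)]. Let $r=2p/(p-1)$, so that $r/p=r-2$. For $0<w<1$ put
\[ s(w)=2\min\{w,1-w\},\qquad \psi(w)=\int_0^w r\,s(t)^{r-1}dt. \]
Then $\psi$ is an increasing bijection of $(0,1)$ and $\min\{\psi,1-\psi\}=s^r/2$. For $w\in(0,1)^m$ define
\[ Z(\theta,w)=Y(\theta,(\psi(w_1),\ldots,\psi(w_m)))\prod_i\psi'(w_i). \]
One value of $Z$ costs one run, and $\int Z(\theta,w)\,dw=J(\theta)$.

\stmt{Lemma 1}{\em Under (S1)--(S3), $|Z|\le C$ and the following hold.
\begin{itemize}
\item[(a)] For each $\theta\in\Theta^+$ there are nondecreasing $G_i:(0,1)\to[0,C]$ such that $|Z(\theta,w)-Z(\theta,w')|\le\sum_i|G_i(w_i)-G_i(w_i')|$ for all $w,w'$.
\item[(b)] For each interval $I\subset\Theta^+$ there are functions $\Delta_i\ge0$ on $(0,1)$, with total variation at most $C$ and $\int\Delta_i\le C|I|$, such that $|Z(\theta,w)-Z(\theta',w)|\le\sum_i\Delta_i(w_i)$ for all $\theta,\theta'\in I$ and all $w$.
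\end{itemize}}

\pf Monotonicity and (S3) give $|X_i(\theta,u)|^p\min\{u,1-u\}\le\Lambda$. Hence
\begin{equation}
|X_i(\theta,\psi(w))|\le Cs(w)^{2-r},\qquad \psi'(w)\,|X_i(\theta,\psi(w))|\le C.\label{tail}
\end{equation}
Since $|Y|\le\Lambda(1+\sum_i|X_i|)$ and $\psi'\le r$, it follows that $|Z|\le C$.

Suppose that $f$ and $g$ are functions on $(0,1)$ with $|f|,|g|\le As^{2-r}$ and $|g(w')-g(w)|\le f(w')-f(w)$ for $w<w'$. We claim that
\begin{equation}
|(\psi'g)(w')-(\psi'g)(w)|\le G(w')-G(w),\qquad G(w)=(\psi'f)(w)+CAw.\label{prod}
\end{equation}
The left side is at most
\[ (\psi'f)(w')-(\psi'f)(w)+(|f(w')|+|g(w')|)\,|\psi'(w')-\psi'(w)|. \]
If $\max s\le2\min s$ on $[w,w']$, then $|\psi'(w')-\psi'(w)|\le Cs(w')^{r-2}(w'-w)$ and (\ref{prod}) follows. Any $[w,w']\subset(0,1)$ can be cut into finitely many such intervals, so (\ref{prod}) holds in general. The function $G$ is nondecreasing, is bounded by $CA$, and does not depend on $g$.

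For (a), fix all coordinates except $w_i$. Take $g=Z/\psi'(w_i)$ and $f=\Lambda r^{m-1}X_i(\theta,\psi(\cdot))$. By (S1) and (\ref{tail}) the claim applies with $A=C$, and $G$ does not depend on the fixed coordinates. Add a constant to make $G$ nonnegative, and change one coordinate at a time.

For (b), let $\overline X_i$ and $\underline X_i$ be the supremum and infimum of $X_i(\theta,\cdot)$ over $\theta\in I$. Both are nondecreasing and satisfy (\ref{tail}). Put $H_i=(\overline X_i-\underline X_i)\wedge R$ and $\Delta_i=\Lambda r^{m-1}\psi'\cdot(H_i\circ\psi)$. The bound on the difference of $Z$ follows from (S1). The bound on the variation is (\ref{prod}) with $g=H_i\circ\psi$ and $f=(\overline X_i+\underline X_i)\circ\psi$.

It remains to show that $\int H_i\le\Lambda|I|$. Choose a countable subset of $I$ that gives the same supremum and infimum at every rational $u$. By monotonicity it does so at almost every $u$. For finitely many points $\theta^1<\cdots<\theta^k$ of this subset,
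\[ \big(\max_jX_i(\theta^j,u)-\min_jX_i(\theta^j,u)\big)\wedge R\le\sum_{j<k}\big(|X_i(\theta^{j+1},u)-X_i(\theta^j,u)|\wedge R\big). \]
By (S2) the right side has integral at most $\Lambda|I|$. Monotone convergence completes the proof.\eop

Fix nodes $t_j\in[-1,1]$ and weights $c_j$ such that $\sum_jc_jt_j=1$ and $\sum_jc_jt_j^k=0$ for $k=0$ and $2\le k\le\beta$. Any $\beta+1$ distinct nodes admit such weights. For $\beta=1$ and $\beta=2$ we use the one-sided and the symmetric difference, with two nodes each. Higher orders go back to Fabian (1967). For $\theta\in\Theta$ and $0<\delta\le1$, define the CRN difference
\[ D_{\theta,\delta}(w)=\sum_jc_jZ(\theta+t_j\delta,w). \]
Taylor's formula and (J2) give
\begin{equation}
\Big|\frac1\delta\int D_{\theta,\delta}(w)\,dw-J'(\theta)\Big|\le C\delta^\beta.\label{bias}
\end{equation}

\sect{3. The KW algorithm with weighted CRN.}
With a uniform seed, $D_{\theta,\delta}/\delta$ can be of order $1/\delta$ on a set of measure of order $\delta$. This is the source of the rate $n^{-2/5}$. The following scheme learns that set during the iteration and samples it more often.

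Group the iterations into epochs $N\le n<2N$, $N=1,2,4,\ldots$. Fix $d\ge1$. Throughout an epoch use
\[ \delta=\min\{1,dN^{-1/(2\beta)}\},\qquad Q=\lceil1/\delta\rceil. \]
Cut $(0,1)$ into $Q$ equal cells, and let $l(t)$ be the index of the cell that contains $t$. The algorithm keeps a table $g_{i,l}$, $1\le i\le m$, $1\le l\le Q$, whose entries are all set to $\delta$ at the start of the epoch. Write $g_n(w)=\sum_ig_{i,l(w_i)}$ for the function defined by the table just before iteration $n$. That iteration has three steps.
\begin{enumerate}
\item Draw $\xi_n$ from the density $q_n=\frac12+\frac12\,g_n/\!\int g_n$.
\item Set $h_n=D_{\theta_n,\delta}(\xi_n)/(\delta\,q_n(\xi_n))$ and update $\theta_n$ by (\ref{kw}).
\item Set $v_n=(|D_{\theta_n,\delta}(\xi_n)|-g_n(\xi_n))_+$ and add $v_n$ to each of the $m$ entries $g_{i,l(\xi_{n,i})}$.
\end{enumerate}
To sample from $g_n/\int g_n$, pick $(i,l)$ with probability proportional to $g_{i,l}$, draw $w_i$ uniformly from cell $l$, and draw the other coordinates uniformly from $(0,1)$.

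Step 3 is the greedy rule for online covering, and the potential in the next proof comes from its analysis [Koufogiannakis and Young (2013)]. Here it bounds the second moment of the estimates along every path.

\stmt{Lemma 2}{\em Assume (S1)--(S3), and let $W=\max_{N\le n<2N}(\theta_n-\theta^*)^2$. On every sample path,
\begin{equation}
\sum_{n=N}^{2N-1}h_n^2\le CN(1+W/\delta^2),\label{energy}
\end{equation}
where $C$ does not depend on $d$.}

\pf Fix a path. The parameters simulated in the epoch lie in an interval $I\subset\Theta^+$ with $|I|\le2\sqrt W+2\delta$. Put $B=1+|I|/\delta$ and take the functions $\Delta_i$ of Lemma 1(b). Let $b_{i,l}$ be $\sum_j|c_j|$ times the supremum of $\Delta_i$ on cell $l$. Since $\sum_jc_j=0$,
\[ |D_{\theta_n,\delta}(w)|\le\sum_ib_{i,l(w_i)} \]
throughout the epoch. On each cell, the supremum of $\Delta_i$ is at most its average plus its oscillation. Hence $\sum_{i,l}b_{i,l}\le C(Q|I|+1)\le CB$.

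Consider $\Phi=\sum_{i,l}(b_{i,l}-g_{i,l})_+$. Let $y_1,\ldots,y_m$ be the terms of $\Phi$ that belong to the entries raised at iteration $n$, before they are raised. Then
\[ \sum_iy_i\ge\Big(\sum_ib_{i,l(\xi_{n,i})}-g_n(\xi_n)\Big)_+\ge v_n. \]
Step 3 therefore lowers $\Phi$ by $\sum_i(y_i\wedge v_n)\ge v_n$. As $0\le\Phi\le CB$, we obtain
\[ \sum_nv_n\le CB,\qquad \int g_n\le m\delta+\frac mQ\sum_kv_k\le CB\delta, \]
with sums over the epoch. Since $q_n\ge1/2$ and $q_n\ge g_n/(2\int g_n)$,
\[ |h_n|\le\frac{g_n(\xi_n)+v_n}{\delta\,q_n(\xi_n)}\le\frac2\delta\int g_n+\frac{2v_n}\delta\le CB+\frac{2v_n}\delta. \]
Using $\sum v_n^2\le(\sum v_n)^2$ we get $\sum h_n^2\le CB^2(N+\delta^{-2})$. Finally, $\delta^{-2}\le N$.\eop

\stmt{Theorem 1}{\em Assume (J1)--(J2) and (S1)--(S3). Let $\theta_1\in\Theta$ and $a_n=a/n$ with $a>1/(2K_1)$. If $\beta\ge2$, let $d\ge1$ be arbitrary. If $\beta=1$, let $d$ be a sufficiently large constant. Then for every $m$ the preceding algorithm satisfies
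\[ E[(\theta_n-\theta^*)^2]\le C/n,\qquad n\ge1. \]}

\pf Until the last sentence of the proof, $C$ does not depend on $d$. Put $e_n=\theta_n-\theta^*$ and choose $\mu$ with $1/a<\mu<2K_1$. Consider an epoch with $N\ge\mu a$, and set
\[ \eta=d^{2\beta}/N,\qquad \gamma=1/(N\delta^2),\qquad T=E\sum_{n=N}^{2N-1}a_n^2h_n^2. \]
Then $\delta^{2\beta}\le\eta$ and $1/N\le\eta$. All expectations are finite because $\Theta$ and $Z$ are bounded and $q_n\ge1/2$.

Given the past, $h_n$ has mean $\delta^{-1}\int D_{\theta_n,\delta}$. Let $\zeta_n$ be $h_n$ minus this mean. Projection does not increase the distance to $\theta^*$. So (J1), (\ref{bias}) and the inequality $2xy\le(2K_1-\mu)x^2+y^2/(2K_1-\mu)$ give
\begin{equation}
e_{n+1}^2\le(1-\mu a_n)e_n^2+Ca_n\eta+a_n^2h_n^2-2a_ne_n\zeta_n.\label{rec}
\end{equation}

We first bound $T$. By the inequality of Davis (1970), a martingale $M_k$ started at zero satisfies $E\max_k|M_k|\le C\,E[(\sum_k(M_k-M_{k-1})^2)^{1/2}]$ with an absolute constant. Together with the Cauchy-Schwarz inequality this gives
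\[ E\max_{N\le k<2N}\Big|\sum_{n=N}^ka_ne_n\zeta_n\Big|\le C\,E\Big[\Big(W\sum_na_n^2\zeta_n^2\Big)^{1/2}\Big]\le C\sqrt{T\,E[W]}. \]
Summing (\ref{rec}), and noting that $\sum_na_n\le a$ over the epoch, we find $E[W]\le E[e_N^2]+C\eta+T+C\sqrt{T\,E[W]}$. Therefore
\begin{equation}
E[W]\le C(E[e_N^2]+\eta+T).\label{W}
\end{equation}
On the other hand, Lemma 2 gives $T\le C(\eta+\gamma E[W])$. If $\gamma$ is below a suitable constant, these two bounds combine to
\begin{equation}
T\le C(\eta+\gamma E[e_N^2]).\label{T}
\end{equation}

Now take expectations in (\ref{rec}) and iterate over the epoch. Since $\prod_{n=N}^{2N-1}(1-\mu a/n)\le2^{-\mu a}$, (\ref{T}) yields
\[ E[e_{2N}^2]\le(2^{-\mu a}+C\gamma)E[e_N^2]+C\eta. \]
If $\beta\ge2$, then $\gamma\to0$ as $N\to\infty$. If $\beta=1$, then $\gamma=d^{-2}$ for $N\ge d^2$. In both cases, for all large $N$, (\ref{T}) holds and $2^{-\mu a}+C\gamma$ is at most a constant smaller than $1/2$. It follows that $NE[e_N^2]$ is bounded along the powers of two. Then (\ref{W}) and (\ref{T}) show that $NE[W]$ is bounded, which proves the theorem.\eop

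For $\beta\le2$ an iteration costs two runs, as in the usual KW algorithm. Changing the law of the common seed, with the corresponding weight, thus replaces both $n^{-2/5}$ and the one-sided rate $n^{-1/3}$ by $n^{-1/2}$.

\sect{4. The KW algorithm with CRN on an adaptive grid.}
To go beyond $n^{-1/2}$ we integrate $D_{\theta,\delta}$ with a piecewise constant control variate. The error $N^{-1/2-1/m}$ is classical for randomized integration of Lipschitz functions [Bakhvalov (1959)], and adaptive rules for monotone functions were given by Novak (1992) and Papageorgiou (1993). Our integrand is of neither type. By Lemma 1(a) it satisfies
\begin{equation}
|D(w)-D(w')|\le\sum_i|G_i(w_i)-G_i(w'_i)|\label{G}
\end{equation}
for unknown nondecreasing functions $G_i:(0,1)\to[0,V]$, with $V\le C$. A suitable grid has to be learned from values of $D$.

Given an integer $N\ge1$, put $\varepsilon=N^{-1/\max\{m,2\}}$. On the lattice $\{1,\ldots,N\}^m$ let $f(x)$ be the value of $D$ at the point with coordinates $(x_i-1/2)/N$. The rule keeps sets of knots $S_i\subset\{1,\ldots,N\}$, initially $\{1\}$, and stores $f$ on $S_1\times\cdots\times S_m$. Let $\pi(x)$ be the point whose $i$th coordinate is the largest knot of $S_i$ not exceeding $x_i$. The lattice average of $f\circ\pi$ is a weighted sum of the stored values. For $t=1,\ldots,N$ do the following.
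\begin{enumerate}
\item Draw $x$ uniformly from the lattice and put $z=\pi(x)$. Let $A_t$ be the lattice average of $f\circ\pi$ plus $f(x)-f(z)$.
\item For each $i$, put $\varphi_i(k)=f(x_1,\ldots,x_{i-1},k,z_{i+1},\ldots,z_m)$ and $j=z_i$. As long as $|\varphi_i(x_i)-\varphi_i(j)|>2\varepsilon$, find by bisection an integer $k$ with $j<k\le x_i$ and
\begin{equation}
|\varphi_i(k-1)-\varphi_i(j)|\le\varepsilon<|\varphi_i(k)-\varphi_i(j)|,\label{bis}
\end{equation}
insert $k$ into $S_i$, and replace $j$ by $k$.
\item Evaluate $f$ at the new points of $S_1\times\cdots\times S_m$.
\end{enumerate}
Return $\mathcal I_N(D)=N^{-1}\sum_tA_t$. The bisection does not require $\varphi_i$ to be monotone. It starts from $[j,x_i]$ and keeps a left end whose value is within $\varepsilon$ of $\varphi_i(j)$ and a right end whose value is not.

\stmt{Lemma 3}{\em If (\ref{G}) holds, the rule uses at most $CN$ values of $D$ on every path, and
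\[ E\Big[\Big(\mathcal I_N(D)-\int D\Big)^2\Big]\le CN^{-2\rho}. \]
Here $C$ depends only on $m$ and $V$.}

\pf Fix $i$ and regard $G_i$ as a function on $\{1,\ldots,N\}$. The knots divide this set into blocks, each beginning at a knot. Let $o(B)$ be the oscillation of $G_i$ on a block $B$, and put $\Psi=\sum_B(o(B)-\varepsilon)_+$. Initially $\Psi\le V$. Call $y=|\varphi_i(k)-\varphi_i(j)|$ the {\em size} of the insertion (\ref{bis}). We show that the insertion lowers $\Psi$ by at least $y/2$.

The block being split begins at $j$ and contains $x_i$, so its oscillation exceeds $2\varepsilon$. This oscillation equals $o_1+o_0+o_2$, where $o_1,o_2$ are the oscillations of the left and right parts and $o_0=G_i(k)-G_i(k-1)$. By (\ref{G}) and (\ref{bis}), $|\varphi_i(k-1)-\varphi_i(j)|\le o_1\wedge\varepsilon$, and hence $y\le o_0+(o_1\wedge\varepsilon)$. The decrease of $\Psi$ is
\[ o_0+(o_1\wedge\varepsilon)+(o_2\wedge\varepsilon)-\varepsilon\ \ge\ y+(o_2\wedge\varepsilon)-\varepsilon. \]
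If $o_2\ge\varepsilon$, the right side is $y$. Otherwise it is $y+o_2-\varepsilon$, which is at least $(y+o_2)/2$ because $y+o_2\ge|\varphi_i(x_i)-\varphi_i(j)|>2\varepsilon$.

Thus the sizes of all insertions on one axis add up to at most $2V$, and there are at most $2V/\varepsilon$ of them. The number of values of $D$ used is at most
\[ (1+2V/\varepsilon)^m+(m+1)N+(2mV/\varepsilon)\lceil\log_2N\rceil\le CN, \]
since $\varepsilon^{-m}\le N$ and $\varepsilon^{-1}\le\sqrt N$.

Let $v_t$ be the total size of the insertions in round $t$, so that $\sum_tv_t\le2mV$. Since $f(x)-f(z)=\sum_i(\varphi_i(x_i)-\varphi_i(z_i))$, the stopping condition in Step 2 gives $|f(x)-f(z)|\le2m\varepsilon+v_t$. Given the earlier rounds, the mean of $A_t$ is the lattice average $\bar f$ of $f$, and its variance is at most the second moment of $f(x)-f(z)$. Consequently
\[ E[(\mathcal I_N(D)-\bar f)^2]\le\frac1{N^2}E\sum_t(2m\varepsilon+v_t)^2\le\frac{8m^2\varepsilon^2}N+\frac{8m^2V^2}{N^2}. \]
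Applying (\ref{G}) on each cube of side $1/N$ gives $|\bar f-\int D|\le mV/N$. The result follows because $\varepsilon^2/N=N^{-2\rho}$ and $\rho\le1$.\eop

We use this rule in (\ref{kw}) with a constant gain and geometrically growing effort per update. Such schedules are standard [e.g.\ Cao et al.\ (2026)].

\stmt{Theorem 2}{\em Assume (J1)--(J2) and (S1)--(S3). Let $\theta_1\in\Theta$, $a_k=a\in(0,1/K_2]$, $b=1+aK_1$, and
\[ N_k=\lceil b^k\rceil,\qquad\delta_k=N_k^{-\rho/(\beta+1)},\qquad h_k=\mathcal I_{N_k}(D_{\theta_k,\delta_k})/\delta_k. \]
For each $n\ge1$ there is a nonrandom index $k$ such that $\theta_k$ is computed with at most $n$ runs in all and has RMSE at most $Cn^{-\beta\rho/(\beta+1)}$.}

\pf Put $\tau=\beta\rho/(\beta+1)<1$, and let $\|\cdot\|$ be the $L^2$ norm. Lemma 3, applied conditionally on $\theta_k$, and (\ref{bias}) give
\[ \|h_k-J'(\theta_k)\|\le C(\delta_k^\beta+N_k^{-\rho}/\delta_k)\le Cb^{-k\tau}. \]
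By (J1), $|\theta-aJ'(\theta)-\theta^*|\le(1-aK_1)|\theta-\theta^*|$ on $\Theta$. Hence
\[ \|\theta_{k+1}-\theta^*\|\le(1-aK_1)\|\theta_k-\theta^*\|+Cb^{-k\tau}. \]
Since $(1-aK_1)b^\tau\le1-a^2K_1^2<1$, we get $\|\theta_k-\theta^*\|\le Cb^{-k\tau}$. By Lemma 3, computing $\theta_k$ takes at most $C_0b^k$ runs for some constant $C_0$. Take the largest $k$ with $C_0b^k\le n$, or $k=1$ if there is none.\eop

\sect{5. Best possible rates of convergence.}
We now allow any randomized algorithm that makes $n$ runs at adaptively chosen points $(\theta,u)\in\Theta^+\times(0,1)^m$ and then returns an estimate $\hat\theta$. Let $\mathcal P$ be the class of simulators (\ref{model}) that satisfy (J1)--(J2) and (S1)--(S3) with $\Theta=[-1,1]$, $K_1=1/2$, $K_2=3/2$, given $p$ and $R$, and a sufficiently large $\Lambda\ge\Lambda_0(m,p)$.

The lower bounds hide random signs in the simulator, following Bakhvalov (1959). Hiding them in a random slice, to defeat nonadaptive methods, is an idea used by Heinrich (2023) for parametric integration. We need a version of a standard fact about sampling without replacement.

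\stmt{Lemma 4}{\em Let $k\in\{1,4,16,\ldots\}$ and $M\ge k$. Let $P_\pm$ be the uniform law on the vectors $\omega\in\{-1,0,1\}^M$ that have $k$ nonzero entries and sum $\pm\sqrt k$. If a randomized algorithm adaptively reads at most $M/48$ entries of $\omega$, the laws of its output under $P_+$ and $P_-$ are at total variation distance at most $3/4$.}

\pf We may assume that the algorithm is deterministic and reads exactly $\lfloor M/48\rfloor$ distinct entries. By exchangeability, the values read have the law of the first $\lfloor M/48\rfloor$ entries. The set of nonzero positions has the same law under $P_+$ and $P_-$, and it is independent of the ordered list of the $k$ signs. By Markov's inequality, more than $k/12$ of the entries read are nonzero with probability at most $1/4$. It therefore suffices to show that the two laws of the first $\lfloor k/12\rfloor$ signs are at distance at most $1/2$.

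There is nothing to prove for $k<16$. Let $k\ge16$. Given $t<k/12$ signs with sum $S$, the next sign is positive with probability
\[ p_\pm=\frac12+\frac{\pm\sqrt k-S}{2(k-t)}. \]
Here $|p_\pm-1/2|\le2/11$ and $(p_+-p_-)^2\le144/(121k)$. The conditional Kullback-Leibler divergence is at most $(p_+-p_-)^2/(p_-(1-p_-))\le6/k$. By the chain rule the total divergence is at most $1/2$, and Pinsker's inequality bounds the distance by $1/2$.\eop

\stmt{Theorem 3}{\em There is $c>0$ such that the following hold for every $n\ge1$ and every algorithm that makes $n$ runs.
\begin{itemize}
\item[(a)] The RMSE is at least $cn^{-\sigma}$ for some simulator in $\mathcal P$. For $m\ge2$ this remains true if the functions $X_i$ are disclosed to the algorithm.
\item[(b)] If (S3) is deleted from the definition of $\mathcal P$, the RMSE is at least $cn^{-\beta/(2\beta+1)}$ for some simulator in the enlarged class.
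\item[(c)] Let $m\ge2$ and $\rho'=1/2+1/(m-1)$. Suppose that the seeds of all $n$ runs are drawn, from any joint law, before the first output is seen. The parameters may still be chosen adaptively. Then the RMSE is at least $cn^{-\beta\rho'/(\beta+\rho')}$ for some simulator in $\mathcal P$.
\end{itemize}}

\pf We use three families of simulators with a common part. In all of them $X_i=u_i$ for $i\ge2$, while $X_1=\theta-5$ for $u_1<1/2$ and $X_1\ge0$ for $u_1\ge1/2$. We take $L(x)=L_0(x_1)+L_1(x)$. The function $L_0$ is smooth, equals $(x_1+5)^2$ on $[-7,-3]$, and vanishes outside $[-8,-2]$. The function $L_1$ vanishes for $x_1\le-2$, and it and its gradient will be uniformly bounded, which gives (S1). The seeds with $u_1<1/2$ contribute $\theta^2/2$ to $J$.

The rest of the simulator depends on a vector $\omega$ drawn from $P_\pm$, in such a way that
\begin{equation}
J(\theta)=\mbox{const}+\theta^2/2\pm\lambda\delta\sin(\theta/\delta),\qquad0<\delta\le1,\quad0<\lambda\le\delta^\beta/2.\label{J}
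\end{equation}
Then $1/2\le J''\le3/2$, $|J^{(\beta+1)}|\le3/2$ and $J'(0)=\pm\lambda$. So (J1)--(J2) hold, and $2\lambda/3\le\mp\theta^*\le1$. Suppose that the laws of $\hat\theta$ under the two signs are at distance at most $7/8$. Then $P_+(\hat\theta\ge0)+P_-(\hat\theta<0)\ge1/8$. Under one of the signs the error is thus at least $2\lambda/3$ with probability at least $1/16$, and some simulator of the family has RMSE at least $\lambda/6$.

\vspace{2mm}
{\em First family: known inputs.} Let $\ell$ be the largest number $4^{-j}$, $j\ge1$, such that $M=\ell^{-m}/4\ge48n$, and take $k=M$. Let $\delta$ be the smallest number $4^{-j}$, $j\ge0$, such that
\[ \delta\ge\max\{4\ell,\ \ell^{(1+m/2)/(\beta+1)}\}. \]
Fix a smooth function $\chi$ of period one and mean zero, with $|\chi|\le1$ and $\chi=1$ on $[0,1/4]$. For $u_1\ge1/2$, let $X_1$ be the quantile of order $2u_1-1$ of the density
\[ 1+\tfrac12\sin(\theta/\delta)\chi(x/\delta),\qquad0\le x\le1. \]
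Its distribution function $F$ satisfies $|\partial F/\partial\theta|\le1/2\le\partial F/\partial x$. Hence $|\partial X_1/\partial\theta|\le1$ and (S2) holds. The inputs are bounded, so (S3) holds too.

The part of $[0,1]^m$ on which $x_1/\delta$ has fractional part at most $1/4$ is tiled by $M$ cubes of side $\ell$. Call their lower corners $x^j$. Fix a smooth function $0\le\phi\le1$ with compact support in $(0,1)^m$ and $\kappa=\int\phi>0$, and put
\[ L_1(x)=\ell\sum_j\omega_j\phi((x-x^j)/\ell). \]
This term contributes $\frac12\kappa\ell^{m+1}(1+\frac12\sin(\theta/\delta))\sum_j\omega_j$ to $J$. So (\ref{J}) holds with
\[ \lambda=\frac{\kappa\ell^{1+m/2}}{8\delta}\ge c\min\{n^{-1/2},\ n^{-(1/2+1/m)\beta/(\beta+1)}\}. \]
Each run reads at most one entry of $\omega$, and the $X_i$ do not depend on $\omega$. Lemma 4 proves (a) for $m\ge2$.

\vspace{2mm}
{\em Second family: hidden atoms.} Let $M=48n$, and let $k\le M^{2\beta/(2\beta+1)}$ be a power of four. Define $\delta$ by $\delta^{\beta+1}=\sqrt k/(4M)$. Cut $[1/2,1)$ into $M$ equal slots, and call the initial fraction $(2+\sin(\theta/\delta))/4$ of a slot its {\em head}. If $\omega_j$ is the $i$th nonzero entry of $\omega$, let $X_1=4i+\omega_j$ on the head of slot $j$. From the end of that head to the next such head, or to $1$, let $X_1=4i+2$. Before the first such head let $X_1=2$. Then $X_1$ is nondecreasing in $u_1$.

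Take $L_1(x)=\chi_0(x_1)$, where $\chi_0$ is smooth, vanishes for $x_1\le-2$, and equals $\sin(\pi x_1/2)$ for $x_1\ge0$. On slot $j$ the output is $\omega_j$ on the head and zero elsewhere. So a run reads at most one entry of $\omega$. The slots contribute $\pm\sqrt k\,(2+\sin(\theta/\delta))/(8M)$ to $J$, which gives (\ref{J}) with $\lambda=\delta^\beta/2$.

There are $k$ moving jumps of $X_1$, each of height at most $3$ and speed at most $1/(8M\delta)$. Since $(k/(M\delta))^{\beta+1}=4k^{\beta+1/2}/M^\beta\le4$, (S2) holds. For $k=1$ we have $|X_1|\le7$, so (S3) holds as well, and $\lambda\ge cn^{-\beta/(\beta+1)}$. Lemma 4 then proves (a) for $m=1$. For the largest admissible $k$ we have $\lambda\ge cn^{-\beta/(2\beta+1)}$, which proves (b).

\vspace{2mm}
{\em Third family: a hidden slice.} Let $Q=\lfloor n^{\rho'/(\beta+\rho')}\rfloor$ and $\delta=1/Q$. Cut $[1/2,1)$ into $Q$ equal slots and select one uniformly at random. On $[1/2,1)$ let $X_1$ equal $0$ before the head of that slot, $1$ on it, and $2$ after it. The one moving jump has speed at most $1/8$, so (S2) and (S3) hold.

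Let $\ell$ be the largest number $4^{-j}$ such that $M=\ell^{-(m-1)}\ge384n/Q$, and take $k=M$. Tile $[0,1]^{m-1}$ by $M$ cubes of side $\ell$. With $x'=(x_2,\ldots,x_m)$, and with $x^j$, $\phi$, $\kappa$ defined as before in dimension $m-1$, put
\[ L_1(x)=\chi_0(x_1)\,\ell\sum_j\omega_j\phi((x'-x^j)/\ell). \]
This contributes $\pm\kappa\ell^m\sqrt M\,(2+\sin(\theta/\delta))/(8Q)$ to $J$, so $\lambda=\kappa M^{-\rho'}/8$. We have $\lambda\le(Q/n)^{\rho'}/8\le\delta^\beta/8$, as (\ref{J}) requires, and $\lambda\ge cn^{-\beta\rho'/(\beta+\rho')}$.

In case (c) the seeds are independent of the slot and of $\omega$. With probability at least $7/8$, at most $8n/Q\le M/48$ of them have their first coordinate in the selected slot. Only those runs read entries of $\omega$. Conditioning on the seeds and the slot and applying Lemma 4, we find that the two laws of $\hat\theta$ are at distance at most $1/8+3/4=7/8$. This proves (c).\eop

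Theorems 1, 2 and 3(a) together give the main conclusion.

\stmt{Corollary 1}{\em For all integers $m,\beta,n\ge1$, with $\sigma$ as in (\ref{sigma}),
\[ cn^{-\sigma}\le\inf\,\sup_{\mathcal P}\,(E[(\hat\theta-\theta^*)^2])^{1/2}\le Cn^{-\sigma}, \]
where the infimum is over all algorithms that make $n$ runs. The upper bound is attained by a KW algorithm with CRN.}
\vspace{3mm}

By (J1), $J(\theta)-J(\theta^*)$ is comparable to $(\theta-\theta^*)^2$ on $\Theta$, so the minimax expected objective gap has exact order $n^{-2\sigma}$.

For $\beta=2$, Theorem 3(b) shows that no algorithm improves on $n^{-2/5}$ uniformly unless the tails of the inputs are restricted. Theorem 3(c) covers independent, antithetic, stratified and quasi-Monte Carlo seeds, as well as importance sampling from a fixed law. Its exponent is below $1/2$ for $m\ge4\beta$. For $\beta=2$ it equals $2(m+1)/(5m-3)$, which tends to $2/5$ as $m\to\infty$. None of these designs can therefore replace the learning step of Section 3.

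\sect{6. Generalization and applications.}
Dai (2015, Theorems 6 and 7) also obtains $n^{-2/5}$ for a scalar input generated by rejection or by composition. Both rates can be improved. We assume (J1)--(J2) throughout this section.

\vspace{3mm}
{\em 6.1. Composition method}.\hspace{2mm}
Let the input have the finite mixture distribution $\sum_jp_j(\theta)F_j$. An index $I(\theta,u_1)$ is generated by inversion from the weights $p_j(\theta)$, and the output is $Y=L(F^{-1}_{I(\theta,u_1)}(u_2))$.

\stmt{Corollary 2}{\em If $L$ is bounded and Lipschitz, the $p_j$ are Lipschitz, and each $F_j$ has a finite moment of order $p>1$, then the algorithm of Theorem 2 has RMSE $O(n^{-\beta/(\beta+1)})$.}

\pf Put $X_1=I$ and $X_2=\sum_jF_j^{-1}$. These functions are nondecreasing in the seed and satisfy (S2)--(S3) with $R=1$. The increments of $X_2$ dominate those of each $F_j^{-1}$. Hence $Y$ is bounded and
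\[ |Y(\theta,u)-Y(\theta',u')|\le C\sum_{i=1}^2(|X_i(\theta,u_i)-X_i(\theta',u_i')|\wedge1). \]
The proof of Lemma 1 uses (\ref{model}) and (S1) only through this inequality and the bound on $|Y|$. So Theorem 2 applies with $m=2$, for which $\rho=1$.\eop

{\em 6.2. Rejection method}.\hspace{2mm}
Let the input have a density $f(\theta,\cdot)\le A$ on $[x_0,x_1]$. The program reads pairs $(x,y)\in[x_0,x_1]\times[0,A]$ until $y\le f(\theta,x)$, and then returns $L(x)$. The optimizer supplies the pairs.

\stmt{Corollary 3}{\em If $L$ and $f(\theta,\cdot)$ have bounded variation, uniformly in $\theta\in\Theta^+$, then a KW algorithm attains the RMSE $O((\log n/n)^{\beta/(\beta+1)})$ with $n$ runs.}

\pf Supply $(x,y)$ followed by $(x_0,0)$. The second pair is always accepted. The output is therefore $L(x)$ if $y\le f(\theta,x)$ and $L(x_0)$ otherwise. As a function of $y$ it has at most one jump. Bisection with $O(\log(2N))$ runs gives its integral over $y$, namely $AL(x_0)+(L(x)-L(x_0))f(\theta,x)$, to within $C/N$.

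This function of $x$ has bounded variation, and its integral is $J(\theta)$ plus a constant that does not depend on $\theta$. The midpoint rule with $N$ nodes therefore gives $\sum_jc_jJ(\theta+t_j\delta)$ to within $C/N$. Use this value in place of $\mathcal I_N$ in Theorem 2, with $\rho=1$. The error bound for $\theta_k$ is unchanged, and its cost becomes $O(kb^k)$.\eop

{\sc Example 1. The GI/G/1 queue}. Following Dai (2015), let $Y$ be the average system time of a fixed number of customers, with service distribution $F_\theta=\alpha(\theta)F^1+(1-\alpha(\theta))F^2$. Generate all times by inversion. Lindley's recursion makes $Y$ a Lipschitz function of the interarrival and service times, so (S1) holds with $R=\infty$. Moreover,
\[ \int_0^1|F_\theta^{-1}-F_{\theta'}^{-1}|\,du=\int|F_\theta-F_{\theta'}|\,dx=|\alpha(\theta)-\alpha(\theta')|\int|F^1-F^2|\,dx. \]
Thus (S2)--(S3) hold if $\alpha$ is Lipschitz and all the distributions have a finite moment of some order $p>1$. Theorem 1 then gives the rate $n^{-1/2}$. The laws $F^1$ and $F^2$ may be discrete or may have separated supports, so that the output is discontinuous in $\theta$.

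\sect{7. Summary.}
Table I compares the general rates of Dai (2015), for seeds drawn independently at each iteration, with the rates proved here for chosen seeds. Symmetric differences assume a bounded third derivative of $J$, and one-sided differences a bounded second derivative.

\begin{center}
Table I. RMSE of the KW algorithm with CRN after $n$ runs\\[3mm]
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}\hline
&\multicolumn{2}{c|}{symmetric ($\beta=2$)}&\multicolumn{2}{c|}{one-sided ($\beta=1$)}\\\cline{2-5}
&independent&chosen&independent&chosen\\\hline
inversion, $m=1,2$&$n^{-2/5}$&$n^{-2/3}$&$n^{-1/3}$&$n^{-1/2}$\\\hline
inversion, $m=3$&$n^{-2/5}$&$n^{-5/9}$&$n^{-1/3}$&$n^{-1/2}$\\\hline
inversion, $m\ge4$&$n^{-2/5}$&$n^{-1/2}$&$n^{-1/3}$&$n^{-1/2}$\\\hline
composition&$n^{-2/5}$&$n^{-2/3}$&$n^{-1/3}$&$n^{-1/2}$\\\hline
rejection&$n^{-2/5}$&$(\log n/n)^{2/3}$&$n^{-1/3}$&$(\log n/n)^{1/2}$\\\hline
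\end{tabular}
\end{center}

In the three inversion rows, the rates for chosen seeds are minimax over $\mathcal P$ among all algorithms. The last two rows are upper bounds under the assumptions of Corollaries 2 and 3. The constants depend on $m$, and we have not optimized that dependence. The results require control of the seeds, so they do not apply to a physical system whose randomness can only be observed.

\vspace{5mm}
\centerline{REFERENCES}
\begin{enumerate}
\item {\sc L. Aolaritei, B.P.G. Van Parys, H. Lam, and M.I. Jordan,} {\em Stochastic optimization with optimal importance sampling,} arXiv:2504.03560, 2025.
\item {\sc N.S. Bakhvalov,} {\em On the approximate calculation of multiple integrals} (in Russian), Vestnik Moskov. Univ. Ser. Mat. Mekh. Astr. Fiz. Khim., 4 (1959), pp. 3--18.
\item {\sc A. Ben Abdellah, P. L'Ecuyer, A.B. Owen, and F. Puchhammer,} {\em Density estimation by randomized quasi-Monte Carlo,} SIAM/ASA Journal on Uncertainty Quantification, 9 (2021); arXiv:1807.06133.
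\item {\sc H. Cao, J.-Q. Hu, M. Hu, and Q. Wang,} {\em Beyond classical minimax rates: quantum sampling in gradient-based simulation optimization,} arXiv:2611.32004, 2026.
\item {\sc L. Dai,} {\em Convergence rates of finite difference stochastic approximation algorithms,} arXiv:1506.09211, 2015.
\item {\sc B. Davis,} {\em On the integrability of the martingale square function,} Israel Journal of Mathematics, 8 (1970), pp. 187--190.
\item {\sc V. Fabian,} {\em Stochastic approximation of minima with improved asymptotic speed,} Annals of Mathematical Statistics, 38 (1967), pp. 191--200.
\item {\sc W.B. Gong and Y.C. Ho,} {\em Smoothed (conditional) perturbation analysis of discrete event dynamical systems,} IEEE Transactions on Automatic Control, 32 (1987), pp. 858--866.
\item {\sc S. He, G. Jiang, H. Lam, and M.C. Fu,} {\em Adaptive importance sampling for efficient stochastic root finding and quantile estimation,} Operations Research, 72 (2024); arXiv:2102.10631.
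\item {\sc S. Heinrich,} {\em Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case,} arXiv:2306.13471, 2023.
\item {\sc J. Kiefer and J. Wolfowitz,} {\em Stochastic estimation of the maximum of a regression function,} Annals of Mathematical Statistics, 23 (1952), pp. 462--466.
\item {\sc N.L. Kleinman, J.C. Spall, and D.Q. Naiman,} {\em Simulation-based optimization with stochastic approximation using common random numbers,} Management Science, 45 (1999), pp. 1570--1578.
\item {\sc C. Koufogiannakis and N.E. Young,} {\em Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost,} Algorithmica, 66 (2013), pp. 113--152.
\item {\sc S. Laruelle and G. Pag\`es,} {\em Stochastic approximation with averaging innovation applied to finance,} Monte Carlo Methods and Applications, 18 (2012), pp. 1--51.
\item {\sc P. L'Ecuyer and G. Perron,} {\em On the convergence rates of IPA and FDC derivative estimators,} Operations Research, 42 (1994), pp. 643--656.
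\item {\sc P. L'Ecuyer and G. Yin,} {\em Budget-dependent convergence rate of stochastic approximation,} SIAM Journal on Optimization, 8 (1998), pp. 217--247.
\item {\sc E. Novak,} {\em Quadrature formulas for monotone functions,} Proceedings of the American Mathematical Society, 115 (1992), pp. 59--68.
\item {\sc A. Papageorgiou,} {\em Integration of monotone functions of several variables,} Journal of Complexity, 9 (1993), pp. 252--268.
\item {\sc G.Ch. Pflug,} {\em Optimization of Stochastic Models,} Kluwer, Boston, 1996.
\item {\sc I.H. Sloan and S. Joe,} {\em Lattice Methods for Multiple Integration,} Clarendon Press, Oxford, 1994.
\item {\sc S. Tong and G. Liu,} {\em Importance sampling for option Greeks with discontinuous payoffs,} INFORMS Journal on Computing, 28 (2016), pp. 223--235.
\end{enumerate}
\end{document}
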